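# A Short Proof of Constant Approximation for Sponsored Search with Private Allowances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Advertising auctions now serve both quasi-linear bidders and value maximizers. Xu, Peng, Xu and Yang describe both by giving each bidder an *allowance*, an amount of payment that does not reduce her utility. Their main theorem states that, with private allowances, a truthful randomized sponsored search auction can achieve a constant fraction of the optimal welfare without asking for the allowances. We give a short, self-contained proof and improve the ratio from about $62.86$ to $32$. As in their mechanism, prices depend only on bids and coin flips, bidders select their own slots, and truthfulness is required for every outcome of the coins. If the bids and coins alone must determine the outcome, we show that no constant ratio is possible under this requirement, while $1+\epsilon$ is possible with truthfulness in expectation. We also give a short proof of their theorem for public allowances.

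**Keywords:** Auction Design · Mixed Bidders · Posted Prices

## 1 Introduction

A sponsored search auction assigns the advertising slots of a results page and prices their clicks. Which auction is truthful depends on what the advertisers optimize. The VCG auction is truthful for quasi-linear bidders, and the generalized second price auction plays this role for value maximizers [10].

With the spread of auto-bidding, the two kinds of bidders meet in one market. Lv et al. [8] give a truthful $2$-approximation of welfare when each bidder belongs to one of the two classes, and Jiang and Skoulakis [6] study the revenue of anonymous pricing in mixed markets. Mechanisms based on stable matchings and competitive equilibria [1,2] cover other non-quasi-linear preferences, but they elicit those preferences and compute prices from them.

Xu, Peng, Xu and Yang [11] interpolate between the two classes through allowances. Their main result [11, Theorem 2] is a constant approximation for private allowances, with ratio $(49+8\sqrt3)(1+\epsilon)$. The proof distinguishes markets with a dominant bidder from large markets. For the former it uses a single-slot auction with rounded bids. For the latter it uses random sampling, analyzed through a concentration lemma for matchings across a random partition. The two mechanisms are then mixed. We know of no other proof, and this paper gives a simpler one.

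### 1.1 Our Contributions

Our main contribution is the first result below. The second clarifies the meaning of the theorem, and the third treats the other informational setting of [11].

- For private allowances, a single posted-price auction is universally truthful and $32$-approximate (Theorem 1). Its prices are independent of the allowances, and bidders select their slots, as in [11]. The analysis compares the welfare with the optimum term by term. It needs no concentration bound, large-market case, bid rounding or second mechanism.

- One could read "independent of the allowances" more strictly, so that bidders do not even select slots. With $k$ slots, universal truthfulness then forces a ratio of $\Omega(\sqrt{\log k})$. Truthfulness in expectation allows $1+\epsilon$, because the model penalizes overpayment infinitely (Theorem 2). Thus we prove the theorem of [11] under each of these readings in which it is true.

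- For public allowances, we reprove that deterministic truthful mechanisms can achieve $1+\epsilon$ for every $\epsilon>0$, but not exact optimality (Theorem 3, which is [11, Theorem 1]).

Several ingredients are borrowed. Random sampling auctions go back to [5]. Pricing slot $j$ at half the $j$-th highest sampled bid is from [11]. Accounting separately for sold and unsold items is standard for posted prices [4] and also appears in [11]. The event that the best bidder is unsampled and the runner-up is sampled is the folklore $1/4$ argument for the secretary problem; see [3] for secretary problems with weighted positions. We apply this event at every rank and occasionally replace the discount by a markup. Together, these two changes remove the need to distinguish large markets from small ones.

### 1.2 Paper Organization

Section 2 states the model. Section 3 contains the entire proof of the main theorem. Sections 4 and 5, on which that proof does not depend, treat bid-only mechanisms and public allowances. Section 6 concludes.

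## 2 Preliminaries

There are $k$ slots with click-through rates (CTRs) $\alpha_1\ge\dots\ge\alpha_k\ge0$ and $n\ge k$ bidders. Each slot goes to at most one bidder, and each bidder gets at most one slot. Getting nothing counts as CTR $0$. Payments are non-negative.

**Allowance Utility Maximizer.** Bidder $i$ has a private value $v_i>0$ per click and an allowance $\gamma_i\in[0,\infty]$. Write $y^+=\max\{y,0\}$. If she receives CTR $x$ and pays $p$, her utility is

$$
u_i=\begin{cases} v_ix-(p-\gamma_i)^+ & \text{if } p\le v_ix,\\ -\infty & \text{otherwise.}\end{cases}
$$

We call the outcome *affordable* if $p\le v_ix$. Every affordable outcome satisfies

$$
v_ix-p\;\le\; u_i\;\le\; v_ix. \tag{1}
$$

If each bidder $i$ receives CTR $x_i$, the welfare is $\mathrm{ALG}=\sum_i v_ix_i$. Its maximum over all assignments is $\mathrm{OPT}$. A mechanism has ratio $r$ if truthful play gives $\mathbb E[\mathrm{ALG}]\ge \mathrm{OPT}/r$ on every instance.

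**Definition 1.** A deterministic mechanism is *truthful* if, whatever the others do, truthful play maximizes each bidder's utility and makes it non-negative. Truthful play means bidding one's value and, when offered a choice, taking a best option. A randomized mechanism is *universally truthful* if it is truthful for every outcome of its coins. It is *truthful in expectation* if, whatever the others do, truthful play maximizes expected utility and never gives negative utility.

**Independence of the Allowances.** In [11], a mechanism is called *$\gamma$-independent* if its allocation and payment rules do not depend on the allowances. The mechanism given there [11, Algorithms 3 and 4] meets this requirement in the following sense, which we adopt. The auctioneer never asks for or uses an allowance, and sets all prices from the bids and coins alone. Bidders may select slots at those prices, and a bidder's selection may reflect her own allowance. If the bids and coins alone determine the whole outcome, we call the mechanism *bid-only*.

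## 3 Private Allowance

In this section we prove the main theorem.

**Theorem 1.** *For private allowances, Algorithm 1 is $\gamma$-independent, universally truthful, and has ratio $32$.*

The intuition is to price a slot for each bidder using the next value below hers. If the two values are close, a discount makes the slot attractive to her, and anyone who takes it first has a comparable value. If they are far apart, the slot stays attractive under a markup, and the markup keeps out every lower bidder. A coin decides between the two.

> **Algorithm 1: Discount-or-Markup Auction**
>
> **Input:** bids $b_1,\dots,b_n$ and CTRs $\alpha_1,\dots,\alpha_k$.
>
> 1. Put each bidder in $L$ or $R$ by an independent fair coin. Bidders in $L$ receive and pay nothing.
> 2. Independently, set $c=\frac12$ with probability $\frac34$, and $c=\frac32$ with probability $\frac14$.
> 3. Price slot $j$ at $c\,z_j\alpha_j$, where $z_j$ is the $j$-th highest bid in $L$, or $0$ if $|L|<j$.
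> 4. Visit the bidders of $R$ in an order fixed before the bidding. Each buys an unsold slot of her choice, or leaves with nothing.

For the analysis, assume truthful play, with ties among best options broken arbitrarily. Number the bidders so that $v_1\ge\dots\ge v_n$, and put $v_{n+1}=0$. This numbering is unrelated to the visiting order. We have $\mathrm{OPT}=\sum_{i\le k}\alpha_iv_i$.

Call a bidder $i\le k$ *marked* if $i\in R$ and $i+1\notin R$. This has probability at least $1/4$. Associate with a marked bidder $i$ the slot

$$\sigma(i)=1+|L\cap\{1,\dots,i\}|.$$

This map has three properties.

- We have $\sigma(i)\le i$, since $i\notin L$.
- We have $z_{\sigma(i)}=v_{i+1}$. For $i<n$, bidder $i+1$ is the $\sigma(i)$-th member of $L$. For $i=n$, both sides are $0$.
- The map is injective. If $i<i'$ are marked, then $i+1\in L$ is counted in $\sigma(i')$ but not in $\sigma(i)$.

Define

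$$
g_i=\begin{cases}\frac12v_{i+1} & \text{if } c=\frac12,\\[2pt] v_i-\frac32v_{i+1} & \text{if } c=\frac32.\end{cases}
$$

In both cases $g_i\le v_i-c\,v_{i+1}$. Moreover, $v_{i+1}$ cancels in the expectation:

$$
\mathbb E[g_i]=\tfrac38v_{i+1}+\tfrac14v_i-\tfrac38v_{i+1}=\tfrac14v_i. \tag{2}
$$

**Lemma 1.** *If $i$ is marked, then bidder $i$ or the buyer of slot $\sigma(i)$ contributes at least $\alpha_ig_i$ to the welfare.*

*Proof.* We may assume $\alpha_ig_i>0$. Let $j=\sigma(i)$. Then $\alpha_j\ge\alpha_i>0$, and slot $j$ costs $c\,v_{i+1}$ per click.

If slot $j$ is never sold, it was available to bidder $i$. It was also affordable, since $v_i-c\,v_{i+1}\ge g_i>0$. By (1), her contribution is at least her utility, which is at least $\alpha_j(v_i-c\,v_{i+1})\ge\alpha_ig_i$.

If slot $j$ is sold to a bidder $h$, then $v_h\ge c\,v_{i+1}$. For $c=\frac12$ this says $v_h\ge g_i$. For $c=\frac32$, since $v_h>0$, it gives $v_h>v_{i+1}$, so $h\le i$ and $v_h\ge v_i\ge g_i$. Either way, $h$ contributes $\alpha_jv_h\ge\alpha_ig_i$. ∎

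*Proof of Theorem 1.* The prices depend only on bids and coins, and the auctioneer uses no allowance. Fix the coins. A bidder in $L$ has utility $0$ whatever she bids. A bidder in $R$ chooses from options that she cannot influence, one of which has utility $0$. Hence the mechanism is $\gamma$-independent and universally truthful.

Now sum Lemma 1 over the marked bidders. Each bidder's contribution is used at most twice: once as a marked bidder and, since $\sigma$ is injective, once as a buyer. Therefore

$$2\,\mathrm{ALG}\ \ge\sum_{i\text{ marked}}\alpha_ig_i .$$

The marks are independent of $c$, so (2) gives

$$
2\,\mathbb E[\mathrm{ALG}]\ \ge\ \sum_{i\le k}\frac14\cdot\alpha_i\cdot\frac{v_i}{4}\ =\ \frac{\mathrm{OPT}}{16}. \qquad ∎
$$

*Remark.* Dropping the single-slot auction also avoids a small error in [11, Algorithm 2]. Take CTR $1$, values $(1+\epsilon,1)$ and zero allowances. That algorithm charges the first bidder $1+\epsilon$, but if she bids $1$ she wins the tie and pays $1$. Charging the threshold bid would repair it.

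## 4 Bid-Only Mechanisms

Both Algorithm 1 and the mechanism of [11] let bidders select slots. We now determine whether a constant ratio survives without this step. Let $H_k=\sum_{j\le k}1/j$.

**Theorem 2.** *Suppose allowances are private.*

1. *For $n=k$ and $\alpha_j=j^{-1/2}$, every universally truthful bid-only mechanism has ratio at least $\sqrt{H_k/8}$.*
2. *For every $\epsilon>0$, some bid-only mechanism is truthful in expectation and has ratio $1+\epsilon$ on all instances.*

Fix the coins and the other bids, and write $x(b)$ and $p(b)$ for a bidder's CTR and payment when she bids $b$. Truthfulness at allowance $0$ implies the usual quasi-linear conditions: for all $v,b>0$,

$$
v\,x(v)-p(v)\ \ge\ \max\{0,\ v\,x(b)-p(b)\}. \tag{3}
$$

This includes unaffordable deviations, since for those $v\,x(b)-p(b)<0$. As in [9], exchanging $v$ and $b$ shows that $x$ is non-decreasing and that bids with equal CTRs have equal payments.

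### 4.1 Lower Bound

**Lemma 2.** *In a universally truthful bid-only mechanism, $x(\cdot)$ takes at most one positive value.*

*Proof.* Suppose not. Since $x$ is monotone with finitely many values, it takes two consecutive values $0<a<a'$. Let $q,q'$ be their payments, and let $I,I'$ be the corresponding intervals of bids, with common endpoint $t$. Letting the true value tend to $t$ within $I'$ in (3) gives $q'-q\le t(a'-a)$.

Pick $w\in I$. Then $q\le wa$, so

$$q'\le wa+t(a'-a)=va',\qquad\text{where } v=\tfrac{a}{a'}\,w+\left(1-\tfrac{a}{a'}\right)t .$$

Either $v=w=t$ or $w\le v<t$, so $v\in I$. A bidder with value $v$ and allowance at least $q'$ obtains utility $va'>va$ by bidding in $I'$. This contradicts truthfulness. ∎

*Proof of Theorem 2(1).* Let $v_i=U_i^{-1/2}$, where the $U_i$ are independent and uniform on $(0,1)$. The $j$-th smallest $U_i$ has mean $j/(k+1)$, so Jensen's inequality gives

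$$\mathbb E[\mathrm{OPT}]\ge\sum_{j\le k}j^{-1/2}\sqrt{(k+1)/j}\ \ge\ \sqrt k\,H_k.$$

For every $\tau>0$ we also have $\mathbb E[v_i\mathbf 1\{v_i>\tau\}]\le\int_0^{\tau^{-2}}u^{-1/2}\,du=2/\tau$.

Fix the coins. By Lemma 2, $x_i\in\{0,a_i\}$ for some $a_i>0$ that depends only on the other bids, and is thus independent of $v_i$. For every $\lambda>0$,

$$v_ix_i\le\lambda x_i^2+a_iv_i\mathbf 1\{v_i>\lambda a_i\}.$$

The last term has expectation at most $2/\lambda$, and feasibility gives $\sum_ix_i^2\le H_k$. Hence $\mathbb E[\mathrm{ALG}]\le\lambda H_k+2k/\lambda$, which equals $\sqrt{8kH_k}$ for $\lambda=\sqrt{2k/H_k}$. Averaging over the coins and comparing with $\mathbb E[\mathrm{OPT}]$ proves the claim. ∎

### 4.2 Truthfulness in Expectation

We use the folklore device of occasionally offering a random price. The argument relies on the utility being $-\infty$ whenever the realized payment exceeds the realized value.

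*Proof of Theorem 2(2).* We may assume $\alpha_1>0$. With probability $1/(1+\epsilon)$, run the VCG auction, which maximizes welfare and satisfies (3). Otherwise, draw a uniformly random bidder and an independent exponentially distributed price $r$. Sell her slot $1$ at $r$ per click if her bid is at least $r$. The mechanism is bid-only, has ratio $1+\epsilon$, and satisfies (3) for every outcome of the coins. By (1) and (3), truthful utility is non-negative.

Consider a bidder with value $v$ and allowance $\gamma$. If she bids $b>v$, then with positive probability she buys at a price $r\in(v,b]$, so her expected utility is $-\infty$. If she bids $b<v$, then for every outcome of the coins, (3) and $x(b)\le x(v)$ give

$$(p(v)-\gamma)^+-(p(b)-\gamma)^+\le\big(p(v)-p(b)\big)^+\le v\big(x(v)-x(b)\big).$$

So underbidding never helps. ∎

## 5 Public Allowance

We finally reprove [11, Theorem 1].

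**Theorem 3.** *Suppose allowances are public. For every $\epsilon>0$, some deterministic truthful mechanism has ratio $1+\epsilon$. No deterministic truthful mechanism maximizes welfare on every instance.*

We keep the allocation rule and the lower-bound instance of [11]. The payments follow the idea, found in [11] and for ROI constraints in [7], of combining first prices with Myerson increments. Writing them as one recursion reduces truthfulness to comparing neighboring steps.

*Proof.* Round the bids down to integer powers of $1+\epsilon$. Assign the slots in decreasing order of rounded bid, breaking ties by a fixed order. The bidder in slot $j$ has at least $1/(1+\epsilon)$ times the $j$-th highest value, which gives the ratio.

Fix a bidder with allowance $\gamma$, and fix the other bids. Because of the rounding, her CTR is a non-decreasing, right-continuous step function of her bid. Say it equals $a_\ell$ for positive bids in $[t_\ell,t_{\ell+1})$, where $a_0<\dots<a_m$ and $0=t_0<\dots<t_{m+1}=\infty$. Put $\Delta_\ell=a_\ell-a_{\ell-1}$. On step $\ell$, charge $P_\ell$, where $P_0=0$ and

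$$P_\ell=\min\big\{t_\ell a_\ell,\ \max\{\gamma,P_{\ell-1}\}+t_\ell\Delta_\ell\big\}.$$

Let $\phi_\ell=(P_\ell-\gamma)^+$. Then $\phi_\ell-\phi_{\ell-1}\le t_\ell\Delta_\ell$, with equality when the second term attains the minimum. Compare steps $\ell-1$ and $\ell$ for a true value $v$.

- If $v\ge t_\ell$, both steps are affordable. Moving up gains $v\Delta_\ell\ge\phi_\ell-\phi_{\ell-1}$ in value, so step $\ell$ is weakly better.
- If $v<t_\ell$, step $\ell-1$ is weakly better. This is clear if step $\ell$ is unaffordable. Otherwise $P_\ell\le va_\ell<t_\ell a_\ell$, so the second term attains the minimum. Then step $\ell-1$ is affordable, since $P_{\ell-1}\le P_\ell-t_\ell\Delta_\ell\le va_{\ell-1}$. Also $\phi_\ell-\phi_{\ell-1}=t_\ell\Delta_\ell>v\Delta_\ell$.

Her utility is therefore largest on the step containing $v$. That step is affordable, so its utility is non-negative, and the mechanism is truthful.

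For the second claim, take one slot of CTR $1$ and two bidders with allowance $1/2$. Suppose a deterministic truthful mechanism is always optimal. At bids $(1,1)$ one bidder loses; keep her opponent's bid at $1$. She wins with every bid $b>1$, at a price $p(b)\le b$. Moreover $p(b)>1$, or she would gain by bidding $b$ when her value is $1$. But then, with value $2$, she gains by bidding any $b\in(1,p(2))$, a contradiction. ∎

## 6 Conclusion

The constant approximation for private allowances follows from one posted-price auction and one inequality about consecutive bidders. The proof uses only (1) and the fact that bidders reject unaffordable slots, so it applies to any utilities with these two properties. We have not optimized the constant $32$, and we leave open the best ratio of a universally truthful $\gamma$-independent mechanism.

## References

1. Aggarwal, G., Muthukrishnan, S., Pál, D., Pál, M.: General auction mechanism for search advertising. In: WWW, pp. 241–250 (2009)
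2. Alaei, S., Jain, K., Malekian, A.: Competitive equilibria in two sided matching markets with non-transferable utilities. arXiv:1006.4696 (2010)
3. Babaioff, M., Dinitz, M., Gupta, A., Immorlica, N., Talwar, K.: Secretary problems: weights and discounts. In: SODA (2009)
4. Feldman, M., Gravin, N., Lucier, B.: Combinatorial auctions via posted prices. In: SODA (2015)
5. Goldberg, A.V., Hartline, J.D., Wright, A.: Competitive auctions and digital goods. In: SODA (2001)
6. Jiang, Z., Skoulakis, S.: Revenue guarantee of anonymous pricing for mixed bidders: bridging value and utility maximizers. arXiv:2606.30162 (2026)
7. Lv, H., Bei, X., Zheng, Z., Wu, F.: Auction design for bidders with ex post ROI constraints. arXiv:2310.02064 (2023)
8. Lv, H., Zhang, Z., Zheng, Z., Liu, J., Yu, C., Liu, L., Cui, L., Wu, F.: Utility maximizer or value maximizer: mechanism design for mixed bidders in online advertising. In: AAAI, pp. 5789–5796 (2023)
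9. Myerson, R.B.: Optimal auction design. Math. Oper. Res. **6**(1), 58–73 (1981)
10. Wilkens, C.A., Cavallo, R., Niazadeh, R.: GSP: the Cinderella of mechanism design. In: WWW, pp. 25–32 (2017)
11. Xu, C., Peng, C., Xu, C., Yang, Z.: Sponsored search auction design beyond single utility maximization. arXiv:2406.05988 (2024)
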